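\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\swucrl}{\textsc{SW-Ucrl}}
\newcommand{\sentry}{\textsc{Sentry}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{How Many Episodes Does It Take to Track a Switching\\ Markov Decision Process?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often a learner must replace its stationary policy in a Markov decision process with $S$ states, $A$ actions and diameter at most $D$, whose rewards and transitions change $l$ times in $T$ steps. When $T/l$ exceeds a polynomial in $D,S,A$, we show that the minimax regret with $m$ episodes of deterministic policies is $\min\{T,\sqrt{DSAlT}+SAlT/m\}$, up to logarithmic factors, for every $m$. In particular, the $T^{2/3}$ regret of the sliding-window algorithm \swucrl\ is essentially optimal for the number of episodes it uses. Randomized stationary policies escape this trade-off: they attain regret $\tO(\sqrt{DSAlT})$ with $\bigO(SA\log T)$ episodes per change. This requires knowing $l$. A learner that is near-optimal for all $l$ at once needs about $\sqrt T$ episodes even when nothing changes.
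\end{abstract}

\section{Introduction}
Algorithms for average-reward Markov decision processes (MDPs) usually work in \emph{episodes}. They install a stationary policy, watch it run, and replace it when a stopping criterion is met. The number of episodes matters whenever watching is cheap and installing is not, for instance when each new controller has to be approved before use. In a fixed MDP, logarithmically many episodes suffice for regret of order $\sqrt T$ \citep{jaksch}.

For MDPs that change $l$ times, \citet{gajane} proposed \swucrl, which estimates the MDP from the last $W$ steps. They prove
\begin{equation}\label{eq:source}
\text{regret}=\tO\Big(lW+\frac{DS\sqrt A\,T}{\sqrt W}\Big),\qquad
\text{episodes}\le\Big\lceil\frac TW\Big\rceil SA\log_2\frac{8W}{SA}.
\end{equation}
Their tuned window $W^*$ balances the two regret terms. It gives regret of order $l^{1/3}T^{2/3}$ with about $l^{2/3}T^{1/3}$ episodes. The episode bound is only a step in their regret proof, although they close by suggesting a stopping criterion that reacts only to poor performance. We ask how the two quantities in \eqref{eq:source} constrain each other: \emph{what is the least regret attainable with a given number of episodes?}

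\subsection{Main contribution}
We give an algorithm, \sentry, with a parameter $W$ and regret
\[
\tO\big((l+1)W+DSA\,T/W\big)
\]
for all $W$ above a polynomial in $D,S,A$. Compared with \eqref{eq:source}, the cost of a change is the same, while the loss per step between changes falls from $1/\sqrt W$ to $1/W$. Together with lower bounds, this gives three answers.
\begin{enumerate}[nosep]
\item With deterministic policies, \sentry\ uses about $SAT/W$ episodes, and the resulting trade-off is optimal in all of $D,S,A,l,T$ and the episode budget, up to logarithmic factors. \swucrl\ lies on the optimal curve for $W\ge W^*$, and \sentry\ supplies the rest of it.
\item With randomized policies, \sentry\ has the same regret with only $\bigO(SA\log T)$ episodes per change. It settles on one stationary policy and keeps it until a test fails. Thus the minimax regret $\tilde\Theta(\sqrt{DSAlT})$ takes $\tilde\Theta(\sqrt{SAlT/D})$ deterministic policies, but only $\tO(SAl)$ randomized ones.
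\item This saving is impossible for a learner that has to adapt to an unknown $l$.
\end{enumerate}

\subsection{Related work}
The best regret bound we know in the literature for this setting is $\tO(DS\sqrt{AlT})$, due to \citet{wei}. It needs only one of $D$ and $l$ to be known, and it does not aim at few episodes. Their general reduction turns a stationary bound $c_1\sqrt T+c_2$ into $(c_1+c_2/c_1)\sqrt{lT}$. So even a base bound like that of \citet{zamir}, with $c_2=DS^2A$, would give no less than $S\sqrt{DAlT}$. For large $T/l$ our bound is therefore an improvement even when episodes are free. Switching bandits and finite-horizon MDPs are treated by \citet{garivier}, \citet{auer} and \citet{darling}, among others. \citet{mendelson} show that the rate $T^{2/3}$ is tight for sliding-window UCB. That is a statement about one algorithm, whereas our lower bound covers all learners with a given number of deterministic policies.

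Policy changes have been counted in stationary finite-horizon MDPs \citep{bai,qiao} and in adversarial problems with a fixed comparator \citep{altschuler,shi}. \citet{musavi} schedule a budget of updates in time-varying MDPs, and \citet{banerjee} discuss the conflict between earning reward and detecting a change. The closest question we know is raised by \citet{esfandiari}, who note a lower bound $\Omega(T/B)$ for non-stationary bandits with $B$ batches and leave the general case open. A batched learner sees no data within a batch. Ours, like \swucrl, may end an episode after any observation.

Several of our tools are borrowed. Sampling in inverse proportion to the gap goes back to \citet{abe}, and is combined with doubling stages by \citet{simchi}. Logarithmic barriers on occupancy measures appear in \citet{lee}. Using the previous value function as a reference follows \citet{sidford}, and Lemma~\ref{lem:bend} is a pointwise substitute for the total-variance argument of \citet{azar}. Our initial stage is optimistic sample collection as in \citet{tarbouriech}. Testing a reference value from both sides follows \citet{wei}. Hiding an improvement where the learner rarely looks is a standard lower-bound device \citep{garivier}. The main new step is to show that one stationary policy, computed from an estimated model, visits every state-action pair often enough in \emph{every} window, and that deterministic policies can imitate it with $SA$ changes per window.

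\subsection{Outline}
Section~\ref{sec:setting} defines the problem. Section~\ref{sec:alg} presents the algorithm and states the results. The upper bound is proved in Section~\ref{sec:analysis}, using three lemmas proved in the appendix, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:disc} discusses what remains open.

\section{Problem setting}\label{sec:setting}
An MDP has $S$ states and $A\ge2$ actions, hence $Z=SA$ \emph{pairs} $z=(s,a)$. Playing $z$ yields a reward in $[0,1]$ with mean $r(z)$ and a next state drawn from $p(\cdot|z)$, independently of the past. The \emph{diameter} is the maximum, over $s\ne s'$, of the least expected time to reach $s'$ from $s$. If it is finite, the optimal average reward $\rho^*$ is the same from all states.

A \emph{switching-MDP} is a sequence of $T$ MDPs on the same states and actions, fixed in advance, in which consecutive members differ at most $l$ times. All members have diameter at most $D$, where $D\ge1$ is known. We write $z_t=(s_t,a_t)$ and $r_t$ for the pair played and the reward received at step $t$.

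\begin{definition}[Regret]
The regret is $\Delta=\sum_{t=1}^T(\rho^*(t)-r_t)$, where $\rho^*(t)$ is the optimal average reward of the MDP active at step $t$.
\end{definition}

\begin{definition}[Episodes]
At step $t$ a learner selects a stationary policy $\pi_t$, using the history up to $s_t$ and a private random seed. Then $a_t$ is drawn afresh from $\pi_t(\cdot|s_t)$. The number of episodes is $m_T=1+\#\{2\le t\le T:\pi_t\ne\pi_{t-1}\}$. The learner is \emph{pure} if every $\pi_t$ is deterministic. A general learner is called \emph{mixed}.
\end{definition}

A pure learner may still choose its policies and switching times at random. The notation $\bigO$ hides absolute constants, and $\tO,\tilde\Theta$ also hide powers of $\log(SAT/\delta)$, where $\delta$ is the confidence parameter.

For a function $f$ on states, let $\spn f=\max f-\min f$. For a kernel $q$, let $qf(z)$ and $V_qf(z)$ be the mean and variance of $f$ under $q(\cdot|z)$, and put
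\[
\partial_qf(s,a)=f(s)-qf(s,a).
\]
A distribution $\mu$ on pairs is \emph{stationary} for $q$ if $\langle\mu,\partial_qf\rangle=0$ for all $f$. The \emph{slack} of a number $\rho$ and a function $h$ is the function on pairs
\[
G[\rho,h]=\rho-r+\partial_ph .
\]
We write $\hat G$ for the slack computed from empirical estimates $\hat r,\hat p$. Inequalities between functions are pointwise. We use two standard facts.
\begin{itemize}[nosep]
\item[(F1)] If $G[\rho,h]\ge0$ then $\rho\ge\rho^*$. Some $h^*$ satisfies $G[\rho^*,h^*]\ge0$ \citep{puterman}.
\item[(F2)] If $q$ has diameter at most $D'$ and $\partial_qf\ge-x$ for some $x\ge0$, then $\spn f\le xD'$.
\end{itemize}
For (F2), stop the supermartingale $f(s_t)-xt$ at the end of a fastest route from a minimizer of $f$ to a maximizer. In particular $\spn h^*\le D$.

\section{Proposed algorithm: Sentry}\label{sec:alg}
\sentry\ maintains a reference value $\rho$ and a function $h$ with positive slack, which certifies $\rho\ge\rho^*$. A change can raise $\rho^*$ above $\rho$ only by making some slack negative. Pairs with small slack are the hardest to monitor, but they are also the cheapest to play. The algorithm therefore plays each pair with a frequency inversely proportional to its estimated slack, and rechecks the slacks on sliding windows of all lengths.

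Variances are absorbed by slightly bending $h$. For $\spn f\le R$ and $0<\theta\le\frac12$, define
\[
f^{[\theta,R]}=f-\frac{\theta}{2R}(f-\min f)^2,\qquad f^{[\theta]}=f^{[\theta,2D]} .
\]
Let $\gamma=1/64$ and $L=\lceil C_0\log(SAT/\delta)\rceil$, where $C_0$ is a large absolute constant. No constant hidden in the proofs depends on $C_0$. Put $P=S(Z+D)$ and
\[
\eps_j=2^{1-j},\qquad \eta_j=\frac{\gamma\eps_j}{Z},\qquad K_j=\frac{4L}{\gamma^2\eps_j},\qquad \theta_k=\frac{4L}{\gamma k}.
\]
Let $J$ be the largest $j$ with $\eps_j\ge DZ/W$, and let $b$ be the least power of two with $b\ge2DLP/\gamma$. Note that $\theta_{K_j}=\gamma\eps_j$, and that $\eta_j\ge\gamma D/W$ for $j\le J$.

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Input:} $\delta\in(0,1)$, $T$, $D$, an integer $W$, and the variant (pure or mixed).

\smallskip
The following is one \emph{run}. An alarm discards all data and starts a new run.

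\smallskip
\textbf{Stage 0.} Set $\rho_0=2$ and $h_0=0$. While some pair $(s^\circ,a^\circ)$ has fewer than $b$ visits, minimize the expected times to reach $s^\circ$ over deterministic policies and over kernels $p$ that satisfy \eqref{eq:C1} for the data of this stage (unvisited pairs are unconstrained). Follow the minimizing policy, with action $a^\circ$ in $s^\circ$, until some visit count reaches a power of two.

\smallskip
\textbf{For} $j=0,\dots,J-1$ \textbf{do}
\begin{enumerate}[nosep]
\item Compute $\hat r,\hat p$ from the data of stage $j$. Set
$\bar\rho=\rho_j+2\gamma\eps_j$, $\bar h=h_j^{[\gamma\eps_j]}$ and $\hat c=\hat G[\bar\rho,\bar h]$.
\item Let $\mu=\mu_{j+1}$ maximize $\langle\mu,\hat r\rangle+\eta_{j+1}\sum_z\log\mu(z)$ over the distributions stationary for $\hat p$. Take Lagrange multipliers $\hat\rho,\hat h$, so that
\begin{equation}\label{eq:kkt}
\hat\rho-\hat r+\partial_{\hat p}\hat h=\eta_{j+1}/\mu .
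\end{equation}
\item Set $\rho_{j+1}=\hat\rho+2\gamma|\bar\rho-\hat\rho|$ and $h_{j+1}=\bar h+(1-\gamma)(\hat h-\bar h)^{[\gamma,5D]}$.
\item \textbf{Stage $j+1$.} Play $K_{j+1}$ rounds, or unboundedly many if $j+1=J$. A \emph{round} ends when every pair $z$ has been played $\lceil W\mu(z)\rceil$ times in it. Let $B$ be the set of pairs still short of this quota.\\
\emph{Mixed variant:} use $\pi(a|s)=\mu(s,a)/\sum_{a'}\mu(s,a')$ throughout the stage.\\
\emph{Pure variant:} use $s\mapsto\arg\max_aQ_B(s,a)$, with $Q_B$ from \eqref{eq:Q} and fixed tie-breaking.
\end{enumerate}

\smallskip
\textbf{Raise an alarm} as soon as one of the following occurs.
\begin{itemize}[nosep,leftmargin=3em]
\item[(A1)] Stage 0, or a single round, has lasted $L^2W$ steps.
\item[(A2)] In the $k$th round of a stage $j\ge1$, the sum of $\rho_j-r_t$ over the stage so far exceeds $(4k\eps_j+1)L^2W$.
\item[(A3)] At the end of a round of a stage $j\ge1$, for some $k\ge8L/\gamma$, the counts $N$ and estimates from the last $k$ rounds of this stage satisfy, at some pair,
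\[
\hat G\big[\rho_j+2\theta_k,\,h_j^{[\theta_k]}\big]<DL/(2\theta_kN).
\]
\item[(A4)] In steps 1--3, one of these conditions fails: $\hat p$ has finite diameter, $\hat c\ge0$, $\spn(\hat h-\bar h)\le5D$, $0\le\rho_{j+1}\le2$, $\spn h_{j+1}\le2D$.
\end{itemize}
\end{minipage}}
\caption{The \sentry\ algorithm.}\label{fig:alg}
\end{center}
\end{figure}

The algorithm is shown in Figure~\ref{fig:alg}. The minimization in stage 0 is a stochastic shortest path problem with finitely many extreme actions, because \eqref{eq:C1} defines a polytope. In step 2, finite diameter gives a strictly positive feasible point, so the maximizer is positive and the multipliers exist.

The pure variant derandomizes $\pi$ by the method of conditional expectations. Let $u_y(s)$ be the expected number of steps before the pair $y$ is first played, starting from $s$, under $\pi$ and $\hat p$. Put $v_y=u_y-\min u_y$ and $\omega=(\hat c+\eps_j)/\langle\mu,\hat c+\eps_j\rangle$. For a nonempty set $B$ of pairs, define
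\begin{equation}\label{eq:Q}
F_B=\frac1{|B|}\sum_{y\in B}v_y-\sum_y\mu(y)\omega(y)v_y,\qquad
Q_B=\partial_{\hat p}F_B+\frac{\ind_B}{|B|\mu}-\omega .
\end{equation}

\begin{theorem}\label{thm:upper}
Let $W_0=D^2S^2A(SA+D)$ and $W_0\le W\le T$. On any switching-MDP with at most $l$ changes, with probability at least $1-\delta$, either variant of \sentry\ has regret
\[
\Delta=\bigO\Big(L^4(l+1)W+L^2\,\frac{DSA\,T}{W}\Big).
\]
On the same event, $m_T=\bigO((l+1)SA\log T)$ for the mixed variant, and $m_T\le SAT/W+\bigO((l+1)SA\log T)$ for the pure variant.
\end{theorem}

The term $SAT/W$ cannot be avoided by a pure learner.

\begin{theorem}\label{thm:pure}
Let $S,A\ge10$, $D\ge20\lceil\log_AS\rceil$ and $2\le l\le T$ be integers. Suppose that a pure learner has $\bE[m_T]\le m$ on all switching-MDPs with these parameters. Then on one of them
\[
\bE[\Delta]\ge\frac1{1536}\min\Big\{T,\ \frac{SAlT}{m}\Big\}.
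\]
\end{theorem}

Take $W^*\le W\le T/l$, and let $m$ be the episode bound in \eqref{eq:source}. Theorem~\ref{thm:pure} then gives $\Omega(lW/\log W)$, while \swucrl\ has regret $\bigO(lW)$. So no pure learner with the same budget improves on \swucrl\ by more than a logarithmic factor.

Let $\mathcal R_{\rm pure}(m)$ and $\mathcal R_{\rm mixed}(m)$ be the minimax expected regrets of learners that know all the parameters and never use more than $m$ episodes.

\begin{corollary}\label{cor:minimax}
Let $S,A,D,l$ be as in Theorem~\ref{thm:pure}, and let $T\ge lW_0^2/(DSA)$. For an absolute constant $C$,
\begin{align*}
\mathcal R_{\rm pure}(m)&=\tilde\Theta\Big(\min\Big\{T,\ \sqrt{DSAlT}+\frac{SAlT}{m}\Big\}\Big)&&\text{for all }m\ge1,\\
\mathcal R_{\rm mixed}(m)&=\tilde\Theta\big(\sqrt{DSAlT}\big)&&\text{for all }m\ge C\,SAl\log T .
\end{align*}
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}, where $W$ is chosen as a function of $l$. This dependence is necessary. Let $M_0$ be the MDP with one state and two actions, in which action 1 pays $3/4$ and action 2 pays a Bernoulli$(1/2)$ reward.

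\begin{theorem}\label{thm:unknown}
Suppose that on the unchanging MDP $M_0$ a mixed learner has $\bE[\Delta]\le R_0\le T/128$ and $\bE[m_T]\le m_0$. For every integer $2\le l\le\sqrt{R_0/m_0}$, there is a switching-MDP with at most $l$ changes on which $\bE[\Delta]\ge lT/(5000R_0)$.

Consequently, if $1\le\alpha\le\sqrt T/128$ and a learner guarantees $\bE[\Delta]\le\alpha\sqrt{(l+1)T}$ for all $l\ge0$, then $\bE[m_T]=\Omega(\sqrt T/\alpha^7)$ on $M_0$.
\end{theorem}

\section{Analysis of Sentry}\label{sec:analysis}
We show that a run raises no alarm until the MDP changes, and that the regret is small as long as no alarm is raised. Both parts use the following lemma.

\begin{lemma}\label{lem:bend}
Let $\spn f\le R$, $0<\theta\le\frac12$ and $g=f^{[\theta,R]}$. Put $\xi(s)=1-\theta(f(s)-\min f)/R\in[1-\theta,1]$.
\begin{enumerate}[label=(\alph*),nosep]
\item $\partial_qg\ge\xi\,\partial_qf+\frac{\theta}{2R}V_qf$ for every kernel $q$.
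\item If $\sum_{s'}\big(\sqrt{q(s'|z)}-\sqrt{q'(s'|z)}\big)^2\le\kappa$, then $\partial_qg\ge\xi\,\partial_{q'}f-3R\kappa/\theta$ at $z$.
\item $\min f\le g\le f$ and $V_qg\le V_qf$. The map $f\mapsto f^{[\theta,R]}$ is $1$-Lipschitz in the maximum norm.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take expectations in the identity
\[
g(s)-g(s')=\xi(s)\big(f(s)-f(s')\big)+\tfrac{\theta}{2R}\big(f(s)-f(s')\big)^2 .
\]
For (b), multiply $q'-q=2\sqrt q(\sqrt{q'}-\sqrt q)+(\sqrt{q'}-\sqrt q)^2$ by $f(s')-qf(z)$ and sum over $s'$. By Cauchy--Schwarz,
\[
|q'f-qf|\le2\sqrt{\kappa V_qf}+R\kappa\le\tfrac{\theta}{2R}V_qf+3R\kappa/\theta ,
\]
and (a) finishes the argument. For (c), note that on $0\le x-y\le R$ the function $x-\frac\theta{2R}(x-y)^2$ has nonnegative partial derivatives that sum to one.
\end{proof}

Write $\sigma_f=1+V_pf/(4D)$. If $\rho\ge0$ and $\spn h\le2D$, then part (a) and the bound $(1-\xi)(\rho-r)\ge-\theta$ give
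\begin{equation}\label{eq:bend}
G[\rho+2\theta,h^{[\theta]}]\ge\xi\,G[\rho,h]+\theta\sigma_h .
\end{equation}
Because of (A4), this applies to every $(\rho_j,h_j)$ that is used.

\paragraph{Concentration.}
With probability at least $1-\delta/4$, the following holds for every interval without a change and every pair visited $N\ge1$ times in it. For all $s'$,
\begin{equation}\label{eq:C1}
\big(\sqrt{\hat p(s'|z)}-\sqrt{p(s'|z)}\big)^2\le\gamma^4L/N .
\end{equation}
Moreover, let $h_j$ be the function in use at the start of the interval. For all $\theta\le\frac12$ in $\{2\gamma,\theta_1,\dots,\theta_T\}$, the function $f=h_j^{[\theta]}$ satisfies
\begin{equation}\label{eq:C2}
|\hat r+\hat pf-r-pf|\le\gamma\Big(\theta\sigma_f+\frac{DL}{\theta N}\Big).
\end{equation}
To see this, fix the first step of the interval and condition on the past, which determines $f$. Apply Bernstein's inequality to the next $N$ visits, and take a union bound over the first step, $N$, $z$, $s'$ and $\theta$. The resulting logarithmic factor is $\iota=\bigO(\log(SAT/\delta))$. We obtain $|\hat p-p|\le\sqrt{2p\iota/N}+\iota/N$. Treating $p\ge\iota/N$ and $p<\iota/N$ separately gives $(\sqrt{\hat p}-\sqrt p)^2=\bigO(\iota/N)$. The variable $r_t+f(s_{t+1})$ has range at most $3D$ and variance at most $\frac12+2V_pf\le8D\sigma_f$. So the left side of \eqref{eq:C2} is at most
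\[
4\sqrt{D\sigma_f\iota/N}+2D\iota/N\le\gamma\theta\sigma_f+6D\iota/(\gamma\theta N).
\]
Both claims follow when $C_0$ is large.

Write $G_j=G[\rho_j,h_j]$. For $\theta$ and $f$ as in \eqref{eq:C2}, let $c=G[\rho_j+2\theta,f]$, and let $\hat c$ be its empirical version. Since $\sigma_f\le\sigma_{h_j}$, inequalities \eqref{eq:bend} and \eqref{eq:C2} show that
\begin{equation}\label{eq:mult}
NG_j\ge\frac{2DL}{\theta}\quad\Longrightarrow\quad
c\ge\frac{G_j}2+\theta\sigma_f\ge\frac{DL}{\theta N}+\theta\sigma_f\quad\text{and}\quad|\hat c-c|\le\gamma c .
\end{equation}

The next three lemmas deal with stage 0, with planning and with execution. They are proved in Appendices~\ref{app:zero}--\ref{app:exec}.

\begin{lemma}\label{lem:zero}
Outside an event of probability $\delta/4$, if \eqref{eq:C1} holds, then no stage $0$ lasts $L^2W$ steps without a change.
\end{lemma}

\begin{lemma}\label{lem:plan}
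Suppose that stage $j<J$ is completed without a change, that \eqref{eq:C1} and \eqref{eq:C2} hold, and that its counts $N$ satisfy
\begin{equation}\label{eq:hyp}
\rho_j\le\rho^*+\eps_j,\qquad NG_j\ge2DL\max\{1/(\gamma\eps_j),\,P\}.
\end{equation}
Then (A4) is not raised, and the following hold with $c=G[\bar\rho,\bar h]$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\rho_{j+1}\le\rho^*+\eps_{j+1}$ and $G_{j+1}\ge\eta_{j+1}/(2\mu_{j+1})$.
\item $c\ge\gamma\eps_j\sigma_{\bar h}$, $\ |\hat c-c|\le\gamma c$ and $\langle\mu_{j+1},\hat c\rangle\le1.1\,\eps_j$.
\item $\sum_{s'}(\sqrt{\hat p}-\sqrt p)^2\le\gamma^4c/(DZ)$ at every pair. The kernel $\hat p$ has diameter at most $2D$. Also $0\le\hat\rho\le1+\gamma$ and $\spn\hat h\le3D$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:exec}
With probability at least $1-\delta/2$, the following holds for every stage $j+1$ that satisfies (i)--(iii) with respect to the MDP active at its first step: neither (A1) nor (A2) is raised in this stage before the next change.
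\end{lemma}

From now on we work on the intersection of these events, which has probability at least $1-\delta$.

\paragraph{There are no false alarms.}
Consider a run up to its first change. Stage 0 raises no alarm, by Lemma~\ref{lem:zero}. On completion it satisfies \eqref{eq:hyp}, because $G_0\ge1$ and $N\ge b$.

Suppose that stage $j-1$ satisfied \eqref{eq:hyp}. Lemmas~\ref{lem:plan} and~\ref{lem:exec} exclude (A4) at its end, and (A1) and (A2) during stage $j$. Any $k$ rounds of stage $j$ have counts $N\ge kW\mu_j$, so
\[
NG_j\ge kW\eta_j/2\ge\gamma kD/2=2DL/\theta_k .
\]
By \eqref{eq:mult}, the statistic in (A3) is at least $(1-\gamma)DL/(\theta_kN)$, so (A3) is not raised. If stage $j$ is completed, then $NG_j\ge K_jW\eta_j/2=2LW/(\gamma Z)$. This gives \eqref{eq:hyp}, since $W\ge DZ/\eps_j$ and $W\ge W_0=D^2ZP$.

By induction, every run that ends in an alarm contains a change. Hence there are at most $l+1$ runs.

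\paragraph{Episodes.}
Stage 0 has $\bigO(Z\log T)$ episodes, and a run has at most $J+1\le2+\log_2T\le L$ stages. The mixed variant uses one policy in each later stage. The pure variant uses at most $Z$ policies per round. A completed round lasts at least $W$ steps, so there are at most $T/W+l+1$ rounds. This proves both episode bounds.

\paragraph{Regret.}
By (A1), all stages $0$ together cost at most $(l+1)L^2W$. In a stage $j\ge1$ we split
\[
\rho^*(t)-r_t=(\rho_j-r_t)+(\rho^*(t)-\rho_j).
\]
The following bounds rely only on the tests and on \eqref{eq:C2}. They remain valid when $\rho_j$ and $h_j$ were computed from data that straddle a change.

By (A2), the first term sums to at most $(4k\eps_j+1)L^2W+2$ over a stage in which $k$ rounds are begun. For $j<J$ this is $\bigO(L^3W)$, because $k\le K_j$. A stage $J$ of length $n$ has $k\le n/W+1$ and $\eps_J<2DZ/W$. The first terms therefore total $\bigO(L^4(l+1)W+L^2DZT/W)$.

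For the second term, cut the stages at the changes. This gives at most $(l+1)(L+1)$ pieces. Suppose that a piece contains exactly $k+1$ complete rounds, where $k\ge8L/\gamma$. The window formed by the first $k$ of them passed the test (A3). Put $\theta=\theta_k$ and $f=h_j^{[\theta]}$. By \eqref{eq:C2}, the MDP of this piece satisfies $G[\rho_j+2\theta,f]\ge-\gamma\theta\sigma_f$. Applying \eqref{eq:bend} to $f$ gives $G[\rho_j+4\theta,f^{[\theta]}]\ge0$. So by (F1),
\[
\rho^*(t)\le\rho_j+4\theta_k\quad\text{throughout the piece.}
\]
By (A1) the piece lasts at most $(k+3)L^2W$ steps, so it contributes at most $4\theta_k(k+3)L^2W=\bigO(L^3W)$. A piece with fewer complete rounds lasts $\bigO(L^3W)$ steps, and each step contributes at most $1$. Summing over the pieces proves Theorem~\ref{thm:upper}. \qed

\section{Lower bounds}\label{sec:lower}
\begin{proof}[Proof of Theorem~\ref{thm:pure}]
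We may assume $m\le T$. Identify the states with the residues modulo $S$, and let $g=\lfloor A/2\rfloor\ge\sqrt A$. Action $i\in\{0,\dots,g-1\}$ leads from $s$ to $gs+i$, so the diameter is at most $\lceil\log_gS\rceil\le D$. The other actions leave the state unchanged. Call the corresponding pairs \emph{loops}. There are $U\ge SA/2\ge50$ of them. Once a deterministic policy plays a loop it repeats that loop, so an episode plays at most one loop.

Put $k=\lfloor l/2\rfloor$, $n=\lceil16m/(kU)\rceil$ and $\tau=\lfloor T/(kn)\rfloor$. Since $kn\le16T/50+T/2\le T$, we have $\tau\ge T/(2kn)$. Form $k$ consecutive groups, each made of $n$ blocks of $\tau$ steps. A \emph{cell} is a block together with a loop, and it is visited if that loop is played in that block. In each group, choose one of the $Un$ cells uniformly and independently. The chosen loop pays $1$ during the chosen block, and all other rewards are $0$. There are at most $2k\le l$ changes, and the regret of each step is nonnegative.

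Fix a group, and condition on the learner's seed and on the earlier groups. List in order the distinct cells that the learner would visit in this group if it saw only zero rewards there. With probability at least $1/2$, the chosen cell is not among the first $\lfloor Un/2\rfloor$ entries. In that case there are two possibilities.
\begin{itemize}[nosep]
\item The list has no further entry. Then the learner misses the chosen cell and incurs regret $\tau$.
\item The list has a further entry. Then the learner visits more than $Un/2$ cells. If $e$ episodes start in the group, it visits at most $e+n$ cells. Hence $e\ge Un/4\ge4m/k$.
\end{itemize}
Summing over the groups gives
\[
\frac{\bE[\Delta]}{\tau}+\frac{k\,\bE[m_T]}{4m}\ge\frac k2 ,
\]
so $\bE[\Delta]\ge k\tau/4\ge T/(8n)$. Since $kU\ge SAl/6$, we have $n\le\max\{1,192m/(SAl)\}$. Some fixed choice of cells does at least as well as the average.
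\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Put $k=\lfloor l/2\rfloor$ and $\tau=\lfloor T/(64R_0)\rfloor$. Then $\tau\ge2$ and $\tau\ge T/(96R_0)$. The horizon contains $\Lambda$ disjoint stretches of $10k^2\tau$ steps, where $\Lambda\ge3.2R_0/k^2\ge8m_0$. Let $q_t$ be the probability that $\pi_t$ gives to action 2. Call a stretch \emph{quiet} if $q_t$ is constant on it and at most $1/\tau$.

On $M_0$ we have $\bE\sum_tq_t\le4R_0$. So the expected number of stretches that are not quiet is at most $m_0+4R_0/(10k^2)\le\Lambda/4$. Fix a stretch that is quiet with probability at least $3/4$. Divide it into $k$ groups of $10k$ blocks of length $\tau$. In each group choose a block uniformly and independently, and let action 2 pay $1$ during that block. This makes at most $l$ changes.

Condition on the seed and on the history before the stretch, and suppose that the first policy of the stretch has $q\le1/\tau$. Consider the observations produced by keeping this policy throughout the stretch. They agree with the learner's observations until it changes its policy, so they determine whether the stretch is quiet. Under $M_0$ their blocks are independent. The likelihood ratio of an altered block has mean $1$ and second moment $(1+q)^\tau\le3$. The likelihood ratio of a group is an average of $10k$ such ratios, so that of the whole stretch has second moment at most $(1+\frac{2}{10k})^k\le e^{1/5}$. The total variation distance is thus at most $\frac12\sqrt{e^{1/5}-1}<\frac14$.

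Hence, in the altered problem, the stretch is quiet with probability at least $1/2$. On that event the mean reward of $\pi_t$ falls short of $\rho^*(t)$ by $(1-q)/4\ge1/8$ at each of the $k\tau$ altered steps. The shortfall is never negative at any step. So $\bE[\Delta]\ge k\tau/16\ge lT/(5000R_0)$ for some choice of blocks.

For the last claim take $R_0=\alpha\sqrt T$. Every admissible $l$ satisfies $l\sqrt T/(5000\alpha)\le\alpha\sqrt{2lT}$, that is, $l=\bigO(\alpha^4)$. Therefore $\sqrt{R_0/m_0}=\bigO(\alpha^4)$.
\end{proof}

\section{Discussion and Further Directions}\label{sec:disc}
A learner replaces its policy both to look for changes and to react to them. With deterministic policies, looking alone takes a number of episodes that grows polynomially in $T$ at any regret rate $T^{1-\Omega(1)}$ and fixed $l$. A stopping criterion that fires only on evidence of a change, in the spirit of the suggestion of \citet{gajane}, does attain the minimax regret if the policy is randomized and $l$ is known.

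Three gaps remain. First, Corollary~\ref{cor:minimax} needs $T/l\ge D^3S^3A(SA+D)^2$. We have not optimized this threshold, the constants or the logarithms, and we make no claim about practical performance. Second, the factor $SA$ in the episode count of the mixed variant comes entirely from stage 0, and we have not shown it to be necessary. Third, \sentry\ uses a bound on the diameter, and we do not know whether dispensing with it costs additional episodes.

\appendix
\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Lemma~\ref{lem:zero}}\label{app:zero}
Consider the first $n$ steps of a stage 0, and suppose that they contain no change. In each episode, let $\tilde p$ be the minimizing kernel and $f$ the minimal expected time to reach $s^\circ$. The true kernel is feasible, so $0\le f\le D$. The chosen action satisfies $\partial_{\tilde p}f=1$ in every state $s\ne s^\circ$.

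Let $N_t$ be the count of $z_t$ at the start of the current episode, or $1$ if that count is zero. By \eqref{eq:C1}, we have $\sum_{s'}(\sqrt{\tilde p}-\sqrt p)^2\le SL/N_t$ at $z_t$. Let $g_t=f^{[1/2,D]}$ for the current $f$. Lemma~\ref{lem:bend} gives
\[
\partial_pg_t(z_t)\ge\tfrac12-6DSL/N_t-2D\,\ind\{s_t=s^\circ\}.
\]
Each step with $s_t=s^\circ$ increases a count that is below $b$, so there are at most $Zb$ such steps. The $i$th visit to a pair has $N_t\ge i/2$, so $\sum_t1/N_t\le2Z(1+\log T)$.

On the other hand,
\[
\partial_pg_t(z_t)=\big(g_t(s_t)-g_t(s_{t+1})\big)+\big(g_t(s_{t+1})-pg_t(z_t)\big).
\]
The first term sums to at most $D$ in each of the $\bigO(Z\log T)$ episodes. The second is a martingale difference bounded by $D$, if we define it as zero in episodes with $\spn f>D$. By Azuma's inequality and a union bound over starting times and $n$, it sums to at most $D\sqrt{nL}$ outside an event of probability $\delta/4$. Comparing the two estimates gives
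\[
n=\bigO\big(DZb+DSZL\log T+D^2L\big)=\bigO(LW_0\log T).
\]
This is less than $L^2W$ when $C_0$ is large. \qed

\section{Proof of Lemma~\ref{lem:plan}}\label{app:plan}
Write $\eps=\eps_j\le2$, $\eta=\eta_{j+1}$ and $\mu=\mu_{j+1}$, so that $\eta Z=\gamma\eps/2$.

\emph{The estimates.} Apply \eqref{eq:mult} with $\theta=\gamma\eps$. This gives $c\ge\gamma\eps\sigma_{\bar h}$, $|\hat c-c|\le\gamma c$ and $Nc\ge DLP$. In particular $\hat c\ge0$. By \eqref{eq:C1},
\[
\kappa:=\sum_{s'}\big(\sqrt{\hat p}-\sqrt p\big)^2\le\frac{\gamma^4SL}{N}\le\frac{\gamma^4c}{D(Z+D)} .
\]
Hence $D\kappa\le\gamma^4c$. Since $c\le\bar\rho+2D\le5D$, we also have $D\kappa\le5\gamma^4$.

\emph{The estimated model.} Let $f\in[0,D]$ be the minimal expected time to reach a given state under $p$. In every other state some action has $\partial_pf=1$. For that action, Lemma~\ref{lem:bend}(b) gives $\partial_{\hat p}f^{[1/4,D]}\ge\frac34-12D\kappa\ge\frac12$. By optional stopping, $\hat p$ has diameter at most $2D$.

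Averaging \eqref{eq:kkt} under $\mu$ gives $\hat\rho=\langle\mu,\hat r\rangle+\eta Z\in[0,1+\gamma]$. Since $\partial_{\hat p}\hat h\ge-\hat\rho$, fact (F2) gives $\spn\hat h\le3D$. This proves (iii).

\emph{The new slack.} Put $w=\hat h-\bar h$ and $\lambda=\bar\rho-\hat\rho$. Then $\spn w\le5D$. From \eqref{eq:kkt}, and then by averaging under $\mu$,
\begin{equation}\label{eq:w}
\partial_{\hat p}w=\eta/\mu+\lambda-\hat c,\qquad\langle\mu,\hat c\rangle=\lambda+\gamma\eps/2 .
\end{equation}
Apply Lemma~\ref{lem:bend}(b) to $w$, and write $\zeta=(1-\gamma)\xi\in[1-2\gamma,1-\gamma]$. Then
\begin{align*}
G_{j+1}&=c-\lambda+2\gamma|\lambda|+(1-\gamma)\,\partial_pw^{[\gamma,5D]}\\
&\ge\zeta\eta/\mu+\big(2\gamma|\lambda|-(1-\zeta)\lambda\big)+\big(c-\zeta\hat c-15\gamma^3c\big).
\end{align*}
The first bracket is nonnegative. So is the second, because $\zeta\hat c\le(1-\gamma^2)c$ and $15\gamma\le1$. Thus $G_{j+1}\ge\eta/(2\mu)$.

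\emph{The cost of $\mu$.} Let $d=\bar\rho-\rho^*$. By (F1) and \eqref{eq:hyp}, we have $0\le d\le(1+2\gamma)\eps$. Applying (F1) to $G_{j+1}$ gives
\[
0\le\rho_{j+1}-\rho^*=d-\lambda+2\gamma|\lambda| ,
\]
so $\lambda\le\frac{1+2\gamma}{1-2\gamma}\eps$. By \eqref{eq:w}, also $\lambda\ge-\gamma\eps/2$ and $\langle\mu,\hat c\rangle\le1.1\eps$. This proves (ii). It also shows that $d$, $|\lambda|$ and $\langle\mu,c\rangle$ are all at most $2\eps$.

\emph{The new reference value.} The function $f=h^*-\bar h$ has $\spn f\le3D$ and $\partial_pf\ge d-c$. By Lemma~\ref{lem:bend}(b),
\[
\partial_{\hat p}f^{[\gamma,3D]}\ge(1-\gamma)d-c-9\gamma^3c\ge(1-\gamma)d-\hat c-2\gamma c .
\]
The left side has mean zero under $\mu$. With \eqref{eq:w}, this gives $(1-\gamma)d\le\lambda+\gamma\eps/2+4\gamma\eps$. Therefore
\[
\rho_{j+1}-\rho^*=d-\lambda+2\gamma|\lambda|\le11\gamma\eps\le\eps_{j+1},
\]
which completes (i). Finally, $0\le\rho_{j+1}\le2$ and so $\partial_ph_{j+1}\ge-2$. By (F2), $\spn h_{j+1}\le2D$. All the conditions in (A4) hold. \qed

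\section{Proof of Lemma~\ref{lem:exec}}\label{app:exec}
We keep the notation of Appendix~\ref{app:plan} and condition on the history at the start of the stage. All sums over time are stopped at the next change, at an alarm, or at step $T$.

\emph{Hitting times in the estimated model.} Under $\pi$ and $\hat p$, the chain on pairs is irreducible with stationary distribution $\mu$. Kac's formula for mean return times gives $1+\hat pu_y(y)=1/\mu(y)$. Conditioning on the first action therefore yields
\[
\sum_a\pi(a|s)\Big(\partial_{\hat p}u_y-1+\frac{\ind_{\{y\}}}{\mu}\Big)(s,a)=0\qquad\text{for all }s,y.
\]
The weights $\mu(y)\omega(y)$ sum to one, so $\sum_a\pi(a|s)Q_B(s,a)=0$. In both variants, then,
\begin{equation}\label{eq:Qpos}
\bE\big[Q_{B_t}(z_t)\mid\text{history up to }s_t\big]\ge0 ,
\end{equation}
where $B_t$ is the set $B$ at step $t$.

Next let $z=(s,a)$. The chain must pass through $s$ to play $z$, so $u_z$ is smallest at $s$. Hence $u_z(s)+1\le1+\hat pu_z(z)=1/\mu(z)$. The first play of $y$ comes no later than the first play of $y$ that follows a play of $z$. So $u_y(s)\le u_z(s)+1+\hat pu_y(z)$, and we obtain
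\[
\partial_{\hat p}u_y\le1/\mu .
\]
By \eqref{eq:kkt}, this implies $\partial_{\hat p}(\hat h/\eta-u_y)\ge-\hat\rho/\eta$. Now (F2) and (iii) give
\[
\spn u_y\le H:=6D/\eta\le6W/\gamma .
\]
Equation \eqref{eq:kkt} also gives $1/\mu\le H$.

\emph{The expected cost of a round.} Let $x=1+c/\eps$. By (ii), we have $\omega\ge x/3$. The function $F_B$ takes values in $[-H,H]$, and so does $\Phi_B=F_B^{[1/2,2H]}$. By (iii), the error term in Lemma~\ref{lem:bend}(b) is $12H\kappa\le144\gamma^3c/\eps\le x/12$. Hence
\begin{equation}\label{eq:drift}
\partial_p\Phi_B\ge\xi Q_B+\frac{x}{12}-\frac{\ind_B}{|B|\mu},
\end{equation}
where $\xi\in[\frac12,1]$ does not depend on the action. We sum \eqref{eq:drift} from any moment of a round to its end, using two observations.
\begin{itemize}[nosep]
\item Order the pairs by the time they leave $B$, with those that never leave placed last. If $y$ is $i$th from the end, then $|B|\ge i$ as long as $y\in B$, and $y$ is played at most $W\mu(y)+1$ times while in $B$. So the last term of \eqref{eq:drift} sums to at most $\sum_{i\le Z}(W+H)/i$.
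\item When $|B|$ drops from $i\ge2$ to $i-1$, the function $F_B$ moves by at most $H/i$ in the maximum norm. By Lemma~\ref{lem:bend}(c), so does $\Phi_B$. Thus $\Phi_{B_t}(s_t)-\Phi_{B_t}(s_{t+1})$ sums to at most $2H+\sum_{i\le Z}H/i$.
\end{itemize}
Together with \eqref{eq:Qpos}, this shows that the conditional expectation of $\sum_tx(z_t)$ over the rest of the round is always at most
\[
X:=12\big(2H+(W+2H)(1+\log Z)\big)=\bigO(W\log Z).
\]

\emph{Alarm (A1).} Each term satisfies $1\le x\le1+5D/\eps\le X$. By Markov's inequality, from any moment the remaining sum exceeds $2X$ with conditional probability at most $\frac12$. When it first does so, it is at most $3X$. Hence the sum over a round exceeds $3iX$ with probability at most $2^{-i}$. There are at most $T$ rounds in all. So for large $C_0$, outside an event of probability $\delta/4$, every round under consideration has
\begin{equation}\label{eq:round}
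\sum_tx(z_t)<L^2W .
\end{equation}
Since $x\ge1$, this excludes (A1).

\emph{Alarm (A2).} Let $Y_t=\bar\rho-r_t+\bar h(s_t)-\bar h(s_{t+1})$ and $\beta=\gamma\eps/(8D)$. Given the past and $z_t$, the variable $Y_t$ has mean $c(z_t)$ and range at most $3D$. By (ii), its variance is at most $8D\sigma_{\bar h}(z_t)\le c(z_t)/\beta$. Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\big(\beta\sum_t(Y_t-2c(z_t))\big)$ is a supermartingale. Apply the maximal inequality and a union bound over the stages. Outside an event of probability $\delta/4$, all partial sums satisfy
\[
\sum_tY_t\le2\sum_tc(z_t)+\beta^{-1}\log(4T/\delta).
\]
We have $\rho_{j+1}\le\rho^*+\eps\le\bar\rho+\eps$ and $D/\eps\le W$. So during the $k$th round, by \eqref{eq:round},
\[
\sum_t(\rho_{j+1}-r_t)\le2\eps\sum_tx(z_t)+2D+\beta^{-1}\log(4T/\delta)\le(4k\eps_{j+1}+1)L^2W .
\]
This excludes (A2). \qed

\section{Proof of Corollary~\ref{cor:minimax}}\label{app:cor}
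\emph{Upper bounds.} Take $\delta=1/T$, and stop changing the policy if the budget $m$ runs out. The failure event adds at most $1$ to the expected regret. Choose $C\ge2$ so that the terms $\bigO((l+1)SA\log T)$ in Theorem~\ref{thm:upper} are at most $\frac12CSAl\log T$.

Suppose that $m\ge CSAl\log T$. Use $W=\lceil\sqrt{DSAT/l}\,\rceil$ for the mixed variant and $W=\lceil\max\{\sqrt{DSAT/l},\,2SAT/m\}\rceil$ for the pure variant. In both cases $W_0\le W\le T$. On the event of Theorem~\ref{thm:upper}, at most $m$ episodes are used and the claimed regret bound holds. For smaller $m$ we have $SAlT/m\ge T/(C\log T)$, so the trivial bound $\Delta\le T$ suffices.

\emph{Lower bounds.} We use Theorem~5 of \citet{jaksch}. For any algorithm and integers $S,A\ge10$, $D\ge20\log_AS$ and $n\ge DSA$, it provides an MDP with $S$ states, $A$ actions and diameter at most $D$ on which the expected regret after $n$ steps is at least $0.015\sqrt{DSAn}$, from every initial state.

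Divide the horizon into $l$ blocks of length at least $\lfloor T/l\rfloor\ge DSA$, and choose their MDPs one after another. Once the earlier MDPs are fixed, the learner induces a randomized algorithm for the next block: given the initial state, it samples the earlier history and the seed conditionally on that state, and then continues. Choose the MDP of that block by the cited theorem. The result is a switching-MDP, fixed in advance, on which $\bE[\Delta]=\Omega(\sqrt{DSAlT})$. This holds for every learner. Combining it with Theorem~\ref{thm:pure} gives the lower bound for pure learners. \qed

\end{document}
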